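# Invariance Pressure of Lur'e Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lur'e systems with one input and one scalar nonlinearity, the invariance pressure of the control set containing the steady states is computed for every continuous potential. The linearizations are assumed to be hyperbolic, controllable and observable, with two-sided impulse responses that do not change sign. The pressure is then the minimum, over the steady states, of the unstable eigenvalue sum plus the convexified potential. If input and nonlinearity act through the same channel and the eigenvalue sum is not constant, the sign condition is also necessary for this formula to hold for all nonlinearities with given slope bounds. For second order mechanical systems whose linearizations have real eigenvalues, hyperbolicity is not needed, and the minimum is taken over mixtures of two steady states. In both cases we obtain the exact trade-off between data rate and control effort. An example is the nonlinear pendulum kept above the horizontal.

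## 1. Introduction

This paper gives a closed formula for the invariance pressure of a class of nonlinear control systems of arbitrary dimension. Its starting point is the work of Colonius, Cossich and Santana [4], who estimated the invariance pressure of the control set of a linear system and applied the result to a linearized pendulum.

Invariance entropy measures the data rate needed to keep a system in a given set; see Nair, Evans, Mareels and Moran [14], Colonius and Kawan [7] and Kawan [11]. Invariance pressure, introduced in [5], also charges for the control values by means of a potential $f$. For the control set $D$ of a controllable hyperbolic linear system, [6, Theorem 5.2] shows that
$$P_{inv}(f,K,D)=h_{inv}(K,D)+\min f .$$
So in the linear case data rate and control effort do not interact.

For nonlinear systems, [6] gives an upper bound through periodic trajectories and a lower bound through the divergence. For $f=0$, Da Silva and Kawan [9] express the entropy of a uniformly hyperbolic chain control set as an infimum over all its trajectories, and Kawan and Da Silva [12] prove a lower bound under partial hyperbolicity. The entropy of scalar systems is computed in [11, Chapter 7]. For stochastic systems, bounds on rate-cost functions are due to Kostina and Hassibi [13] and to Atay, Chandrasekaran and Kostina [1]. We know of no earlier closed formula for the invariance pressure of a control set in which the potential and the instability compete.

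Our main result, Theorem 4.1, concerns Lur'e systems
$$\dot x=Ax+eN(cx)+b\omega$$
with a scalar input taking values in a compact interval $U$, and a $C^1$ nonlinearity $N$ whose slopes lie in a compact interval. Suppose that for each slope in this interval the linearization is hyperbolic, controllable and observable, and that its two-sided impulse responses from $e$ and from $b$ to the output $cx$ do not change sign. Let $D$ be the control set containing the steady states for the interior control values, and let $K\subset D$ be compact with positive measure. Then, for every continuous potential,
$$P_{inv}(f,K,D)=\min_{u\in U}\big\{\Lambda(u)+\hat f(u)\big\}.\tag{1.1}$$
Here $\Lambda(u)$ is the sum of the positive real parts of the eigenvalues at the steady state belonging to $u$, and $\hat f$ is the convex envelope of $f$.

Theorem 5.1 shows that the sign condition for $b$ cannot be dropped, even for $f=0$, unless the eigenvalue sum is independent of the slope. Apart from that case, for $e=b$ we therefore know exactly which linear parts and slope bounds guarantee (1.1). Theorem 6.1 removes hyperbolicity for mechanical systems with one degree of freedom whose linearizations have real eigenvalues. It covers all their bounded control sets with nonvoid interior. Corollary 6.3 derives the minimal data rate under a bound on the mean effort. Systems with several inputs or several nonlinearities are not treated.

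The upper bounds adapt the constructions in [14, 11, 4, 6]. The main work lies in the lower bound, which rests on two inequalities valid along every trajectory. Unstable volume grows at least as fast as the frozen eigenvalues predict, and the effort is at least that of the frozen steady states.

For the first inequality we expand a determinant in a series of traces, a classical device (see Gesztesy, Latushkin and Makarov [10]). We estimate the terms in the spirit of Symanzik's bound for partition functions [16]. Its second order version is the Riccati estimate known from Osserman and Sarnak [15] and Ballmann and Wojtkowski [2]. The second inequality is an $L^1$ estimate of the kind found in the theory of completely accretive operators of Bénilan and Crandall [3].

The paper is organized as follows. Section 2 fixes the notation. Section 3 proves general bounds in terms of steady states. Section 4 establishes (1.1), and Section 5 shows that the sign condition is needed. Section 6 treats second order systems, the trade-off between rate and effort, and the pendulum.

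## 2. Preliminaries

### 2.1. Control systems

We consider systems on $\mathbb R^d$ of the form
$$\dot x(t)=F(x(t))+b\,\omega(t),\qquad y(t)=cx(t),\qquad \omega\in\mathcal U.\tag{2.1}$$
Here $F$ is $C^1$, $b$ is a column vector and $c$ is a row vector. The set $\mathcal U$ consists of the measurable functions with values in $U=[u_-,u_+]$, where $u_-<u_+$. The solutions $\varphi(t,x,\omega)$ are assumed to exist for all times.

A **control set** is a maximal controlled invariant set in which every point can be steered arbitrarily close to every other one. We use the following standard facts; see [8, Chapter 3] and [11, Chapter 1].

* Distinct control sets are disjoint. If a control set $D$ has nonvoid interior, then $D$ and $\operatorname{int}D$ have the **no-return property**: a trajectory with both endpoints in the set lies in the set.
* If, in addition, the system is locally accessible, then $D\subset\overline{\operatorname{int}D}$, and any point of $\operatorname{int}D$ can be steered to any other.

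Call $x$ **locally controllable** if all points of some neighborhood can be steered to $x$ and reached from $x$. Such a point lies in the interior of a control set, and every point of that control set can be steered to $x$. A connected set of locally controllable points lies in the interior of a single control set.

A **steady state** is a pair $(x,u)$ with $F(x)+bu=0$. If $u\in\operatorname{int}U$ and $(DF(x),b)$ is controllable, then $x$ is locally controllable by the implicit function theorem. The steering can be done in time $1$, with trajectories and controls which tend uniformly to $(x,u)$ as the endpoints tend to $x$.

### 2.2. Invariance pressure

Let $K\subset Q\subset\mathbb R^d$ with $K$ compact. A set $\mathcal S\subset\mathcal U$ is **$(\tau,K,Q)$-spanning** if for every $x\in K$ some $\omega\in\mathcal S$ satisfies $\varphi([0,\tau],x,\omega)\subset Q$. For $f\in C(U,\mathbb R)$ write $(S_\tau f)(\omega)=\int_0^\tau f(\omega(t))\,dt$. Following [4], put
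$$a_\tau(f,K,Q)=\inf_{\mathcal S}\sum_{\omega\in\mathcal S}e^{(S_\tau f)(\omega)},\qquad P_{inv}(f,K,Q)=\limsup_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q),$$
where the infimum is over all spanning sets. The invariance entropy is $h_{inv}(K,Q)=P_{inv}(0,K,Q)$. The outer pressure $P_{out}(f,K,Q)$ is obtained by replacing $Q$ with its $\varepsilon$-neighborhood and letting $\varepsilon\to0$.

We denote by $\hat f$ the largest convex function on $U$ below $f$. It is continuous.

### 2.3. Steady states

Suppose that there is a continuous curve $y\mapsto(x_y,\chi(y))$, $y\in\mathbb R$, with
$$F(x_y)+b\chi(y)=0,\qquad cx_y=y,\qquad (DF(x_y),b)\text{ controllable}.\tag{2.2}$$
Thus $\chi(y)$ is the constant control which holds the output at $y$. For a bounded set $Q$, let $J=J(Q)$ be the smallest compact interval containing $cQ$.

**Definition 2.1.** Let $I$ be a nonvoid open interval. A pair $(K,Q)$ is **regular with interval $I$** if:

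1. $Q$ is bounded and is either open or a control set, and $K\subset Q$ is compact with positive Lebesgue measure;
2. $x_y\in\operatorname{int}Q$ and $\chi(y)\in\operatorname{int}U$ for all $y\in I$, and $\bar I=\{y\in J;\ \chi(y)\in U\}$;
3. every point of $K$ can be steered within $Q$ to some $x_y$ with $y\in I$.

For the control sets considered below, conditions 2 and 3 will be proved. Open sets $Q$ are admitted in order to include state constraints.

Let $\Lambda_j(y)$ be the sum of the $j$ largest real parts of the eigenvalues of $DF(x_y)$, with $\Lambda_0=0$. For a Borel probability measure $\nu$ on $\bar I$ put
$$h(\nu)=\max_{0\le j\le d}\int\Lambda_j\,d\nu .$$
We say that the **steady state formula** holds for $(K,Q)$ if, for all $f\in C(U,\mathbb R)$,
$$P_{inv}(f,K,Q)=\lim_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q)=\min_\nu\Big\{h(\nu)+\int\hat f\circ\chi\,d\nu\Big\}.\tag{2.3}$$

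## 3. Bounds in terms of steady states

### 3.1. An upper bound

For a matrix $X$ with singular values $\sigma_i$ let
$$\Delta(X)=\prod_i\max\{1,\sigma_i\}=\max_{0\le j\le d}\|\wedge^jX\|.$$
The next lemma is a variant of [6, Theorem 3.1]. It estimates cardinality and effort separately, and it convexifies the potential.

**Lemma 3.1.** *Let $Q$ be open or a control set. Let $(x_*,u_*)\in\operatorname{int}Q\times\operatorname{int}U$ be a steady state with controllable linearization, to which every point of the compact set $K\subset Q$ can be steered within $Q$. Then there is a constant $C_0$ with the following property.*

*Suppose that $\bar\omega$ steers $x_*$ back to $x_*$ in time $T$ within $\operatorname{int}Q$, and let $X=D_x\varphi(T,x_*,\bar\omega)$. Then for every $f\in C(U,\mathbb R)$ there are $(\tau,K,Q)$-spanning sets $\mathcal S_\tau$ such that, as $\tau\to\infty$,*
$$\log\#\mathcal S_\tau\le\tau\,\frac{\log\Delta(X)+C_0}{T+1}+O(1),$$
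$$\max_{\omega\in\mathcal S_\tau}(S_\tau f)(\omega)\le\tau\,\frac{(S_T\hat f)(\bar\omega)+\|f\|_\infty+1}{T+1}+O(1).$$

*Proof.* **Step 1.** Every point $z$ near $x_*$ is steered to $x_*$ in time $1$ by a control $\omega_z$ near $u_*$. Let $L\ge1$ be a common Lipschitz constant of the maps $\varphi(1,\cdot,\omega_z)$ near $x_*$.

Let $B$ be the closed ball of radius $r$ about $x_*$. For small $r$, the set $\varphi(T,B,\bar\omega)$ lies within distance $r$ of an ellipsoid with center $x_*$ and semi-axes $r\sigma_i(X)$. Hence it is covered by $M\le e^{C_0}\Delta(X)$ closed balls of radius $r/(2L)$ with centers $z_i=x_*+O(r)$. The constant $C_0$ depends only on $d$ and $L$.

Let $\omega_i$ be $\bar\omega|_{[0,T]}$ followed by $\omega_{z_i}$. Then $B$ is a union of compact sets $B_1,\dots,B_M$ such that $\omega_i$ takes $B_i$, in time $T+1$, into the ball of radius $r/2$ about $x_*$. We fix $r$ so small that all these trajectories lie in $\operatorname{int}Q$.

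**Step 2.** Each $\omega_i$ is a weak$^*$ limit of controls $\omega$ with $(S_{T+1}f)(\omega)\to(S_{T+1}\hat f)(\omega_i)$. To see this, first approximate $\omega_i$ in $L^1$ by step functions. For each value $u$, write $(u,\hat f(u))$ as a convex combination of two points on the graph of $f$, and alternate rapidly between the corresponding control values.

Under weak$^*$ convergence the trajectories from $B_i$ converge uniformly. So we may change $\omega_i$ in such a way that it still takes $B_i$ into $B$ within $\operatorname{int}Q$, and
$$(S_{T+1}f)(\omega_i)\le(S_T\hat f)(\bar\omega)+\|f\|_\infty+1.$$

**Step 3.** A control steering $x\in K$ to $x_*$ within $Q$ steers a neighborhood of $x$ in $K$ into $B$ within $Q$. This follows from continuity if $Q$ is open, and from the no-return property if $Q$ is a control set. By compactness, finitely many such initial controls suffice for $K$.

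Continue them by all concatenations of the $\omega_i$. Up to time $\tau$ this uses $\tau/(T+1)+O(1)$ blocks, which gives both estimates. ∎

**Proposition 3.2.** *Let $(K,Q)$ be regular with interval $I$. Let $\nu$ be a probability measure on $\bar I$, let $f\in C(U,\mathbb R)$ and let $\varepsilon>0$. For all large $\tau$ there is a $(\tau,K,Q)$-spanning set $\mathcal S_\tau$ with*
$$\frac1\tau\log\#\mathcal S_\tau\le h(\nu)+\varepsilon,\qquad \frac1\tau\max_{\omega\in\mathcal S_\tau}(S_\tau f)(\omega)\le\int\hat f\circ\chi\,d\nu+\varepsilon .$$
*In particular, $P_{inv}(f,K,Q)$ is at most the right-hand side of (2.3).*

*Proof.* By continuity we may assume that $\nu$ consists of finitely many atoms $y_i\in I$ with weights $p_i$. Since $I$ is connected, local controllability allows us to steer between any two points $x_y$, $y\in I$, within $\operatorname{int}Q$.

Take $x_*=x_{y_1}$. Consider the closed trajectory which rests at $x_{y_i}$ for time $p_it$ and moves between these points along fixed connections. Its duration is $T=t+O(1)$, and
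$$(S_T\hat f)(\bar\omega)=t\int\hat f\circ\chi\,d\nu+O(1).$$
Moreover,
$$\log\|\wedge^jX\|\le\sum_i\log\big\|\wedge^je^{p_itDF(x_{y_i})}\big\|+O(1)=t\int\Lambda_j\,d\nu+o(t).$$
Now apply Lemma 3.1 with $t$ large. ∎

### 3.2. A lower bound

For $\tau>0$ and $\omega\in\mathcal U$ let
$$K_{\tau,\omega}=\{x\in K;\ \varphi([0,\tau],x,\omega)\subset\bar Q\},$$
which is a compact set. We write $y(t)=c\varphi(t,x,\omega)$.

**Proposition 3.3.** *Let $Q$ be bounded, let $K\subset Q$ be compact with positive measure, and let $\ell:J\to\mathbb R$ be continuous. Suppose that there are constants $C$ and $C_a$, $a\in\mathbb R$, such that for all $\tau$ and $\omega$*
$$\int_{K_{\tau,\omega}}\exp\Big(\int_0^\tau\ell(y(t))\,dt\Big)\,dx\le C,\tag{3.1}$$
$$\int_0^\tau|\chi(y(t))-a|\,dt\le\int_0^\tau|\omega(t)-a|\,dt+C_a\qquad\text{for }x\in K_{\tau,\omega}.\tag{3.2}$$
*If $\chi(J)\cap U\neq\emptyset$, then for every $f\in C(U,\mathbb R)$*
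$$\liminf_{\tau\to\infty}\frac1\tau\log a_\tau(f,K,Q)\ge m:=\min\{\ell(y)+\hat f(\chi(y));\ y\in J,\ \chi(y)\in U\}.$$

*Proof.* Extend $\hat f$ by $+\infty$ outside $U$. The extension is the supremum of the affine functions which lie below $f$ on $U$. Fix $\varepsilon>0$. By compactness of $J$, the maximum $\psi$ of finitely many of these functions satisfies
$$\psi\le f\text{ on }U,\qquad \ell+\psi\circ\chi\ge m-\varepsilon\text{ on }J.$$
On a compact interval containing $U\cup\chi(J)$ we can write $\psi(u)=\theta_0+\sum_{i\ge1}\theta_i|u-a_i|$ with $\theta_i\ge0$ for $i\geq 1$. The $a_i$ are the corners of $\psi$ and the endpoints of the interval.

Hence (3.2) gives a constant $C'$, independent of $\tau$ and $\omega$, such that for $x\in K_{\tau,\omega}$
$$\int_0^\tau\ell(y)\,dt\ge\tau(m-\varepsilon)-\int_0^\tau\psi(\chi(y))\,dt\ge\tau(m-\varepsilon)-(S_\tau f)(\omega)-C'.$$
By (3.1),
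$$\operatorname{vol}K_{\tau,\omega}\le Ce^{C'}e^{-\tau(m-\varepsilon)}e^{(S_\tau f)(\omega)}.$$
Only countable spanning sets can give a finite sum in the definition of $a_\tau$. Summation over such a set yields
$$\operatorname{vol}K\le Ce^{C'}e^{-\tau(m-\varepsilon)}a_\tau(f,K,Q).$$
Since $\varepsilon$ is arbitrary, the assertion follows. ∎

## 4. Invariance pressure for Lur'e systems

In this section we prove the main result. Consider
$$\dot x=Ax+eN(cx)+b\,\omega,\qquad N\in C^1(\mathbb R),\qquad k_0\le N'\le k_1,\tag{4.1}$$
with a vector $e\ne0$. Put $A_k=A+k\,ec$. Let $\lambda(k)$ be the sum of the positive real parts of the eigenvalues of $A_k$, counted with multiplicity. Our first assumption is:

**(L1)** For all $k\in[k_0,k_1]$, the matrix $A_k$ is hyperbolic, $(A_k,b)$ is controllable and $(A_k,c)$ is observable.

Let $\Pi^s_k$ and $\Pi^u_k$ be the stable and unstable spectral projections of $A_k$. Define
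$$\Gamma_k(t)=\begin{cases}\exp(tA_k)\Pi_k^s,&t>0,\\-\exp(tA_k)\Pi_k^u,&t<0,\end{cases}\qquad G_k=c\,\Gamma_k\,e,\qquad H_k=c\,\Gamma_k\,b .$$
The functions $G_k$ and $H_k$ are the **two-sided impulse responses**. They are bounded and decay exponentially. Their Fourier transforms are the corresponding transfer functions on the imaginary axis, so by observability neither vanishes identically. Our second assumption is:

**(L2)** For all $k\in[k_0,k_1]$, neither $G_k$ nor $H_k$ takes both positive and negative values.

Assume (L1) and let $F(x)=Ax+eN(cx)$. For any $x,x'$ we have $F(x)-F(x')=A_k(x-x')$ with some $k\in[k_0,k_1]$. Thus $F$ is an injective, proper local diffeomorphism, and hence a diffeomorphism of $\mathbb R^d$. Every $u$ therefore has a unique steady state $x(u)$, and we set
$$\Lambda(u)=\lambda\big(N'(cx(u))\big).$$
The points $x(u)$, $u\in\operatorname{int}U$, are locally controllable. They lie in the interior of one control set, which we denote by $D$.

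**Theorem 4.1.** *Consider system (4.1) and assume (L1) and (L2).*

(i) *The steady states form a curve as in (2.2). The steady state formula (2.3) holds for every regular pair, and the minimum is attained at a point mass.*

(ii) *The control set $D$ is bounded, and $(K,D)$ is regular for every compact $K\subset D$ of positive measure. For every such $K$, every bounded $Q\supset D$ and every $f\in C(U,\mathbb R)$,*
$$P_{inv}(f,K,Q)=P_{out}(f,K,\bar D)=\min_{u\in U}\big\{\Lambda(u)+\hat f(u)\big\}.\tag{4.2}$$

We begin with a normalization. By (L2), the continuous function $k\mapsto\int G_k=-cA_k^{-1}e$ has no zero, so all $G_k$ have the same sign. Replacing $(e,N)$ by $(-e,-N)$ if necessary, we may assume $G_k\ge0$. Next we absorb the smallest slope into $A$. Finally we rescale $(e,N)$ and $(b,\omega)$, and transform $U$ and $f$ accordingly.

None of these steps affects the assertions. Dropping the index $k=0$, we arrive at
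$$G\ge0,\quad H\ge0,\quad \int G=\int H=1,\quad [k_0,k_1]=[0,\kappa].\tag{4.3}$$
Here $\kappa<1$, because $\det A_k=(1+kcA^{-1}e)\det A=(1-k)\det A$ does not vanish on $[0,\kappa]$. The output at a steady state satisfies $y=N(y)+u$. So (2.2) holds with the strictly increasing function
$$\chi(y)=y-N(y).$$

We shall repeatedly use that a solution of $\dot\xi=A\xi+p(t)$ on $[0,\tau]$ satisfies
$$\xi(t)=\exp(tA)\Pi^s\xi(0)+\exp((t-\tau)A)\Pi^u\xi(\tau)+\int_0^\tau\Gamma(t-s)p(s)\,ds.\tag{4.4}$$

The first lemma says that a time-varying slope never produces less expansion than its frozen eigenvalues predict, however fast it varies.

**Lemma 4.2.** *Assume (L1) and (4.3). Let $w:[0,\tau]\to[0,\kappa]$ be continuous, and let $X$ solve $\dot X=A_{w(t)}X$ with $X(0)=\mathrm{Id}$. Then*
$$\det\big(\Pi^s+\Pi^uX(\tau)\big)\ge\exp\int_0^\tau\lambda(w(t))\,dt .$$

*Proof.* For $r\in[0,1]$ let $X_r$ be the fundamental matrix belonging to $rw$, and put $M_r=\Pi^s+\Pi^uX_r(\tau)$.

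**Step 1: $M_r$ is invertible.** Suppose $M_r\xi_0=0$ and let $\xi(t)=X_r(t)\xi_0$. Then $\Pi^s\xi(0)=0$ and $\Pi^u\xi(\tau)=0$. By (4.4),
$$c\xi(t)=r\int_0^\tau G(t-s)w(s)\,c\xi(s)\,ds.$$
Thus $\|c\xi\|_\infty\le\kappa\|c\xi\|_\infty$, so $c\xi=0$. Now (4.4) gives $\xi=0$. Since $\det M_0=\exp(\tau\lambda(0))$, all the determinants $\det M_r$ are positive.

**Step 2: expansion of the determinant.** Variation of constants gives
$$\partial_rX_r(\tau)=\int_0^\tau w(s)\,X_r(\tau)X_r(s)^{-1}e\,cX_r(s)\,ds.$$
Therefore
$$\frac d{dr}\log\det M_r=\int_0^\tau w(s)\,cX_r(s)M_r^{-1}\Pi^uX_r(\tau)X_r(s)^{-1}e\,ds.\tag{4.5}$$

Fix $s\in(0,\tau)$. Let $\xi$ solve $\dot\xi=A_{rw(t)}\xi$ for $t\ne s$, jump by $e$ at $t=s$, and satisfy $\Pi^s\xi(0)=\Pi^u\xi(\tau)=0$. These conditions mean that
$$\xi(0)=-M_r^{-1}\Pi^uX_r(\tau)X_r(s)^{-1}e .$$
So the integrand in (4.5) equals $-w(s)\,c\xi(s-)$. On the other hand, the jump contributes $\Gamma(t-s)e$ to (4.4), and hence
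$$c\xi(t)=G(t-s)+r\int_0^\tau G(t-t')w(t')\,c\xi(t')\,dt'.$$

The Neumann series of this equation converges uniformly in $t$, $s$ and $r$, because $\kappa<1$. We insert it into (4.5) and integrate over $r\in[0,1]$. The result is
$$\log\det M_1=\tau\lambda(0)-G(0-)\int_0^\tau w\,dt-\sum_{n\ge2}\frac{T_n}{n},\tag{4.6}$$
where, with $t_{n+1}=t_1$,
$$T_n=\int_{[0,\tau]^n}\prod_{i=1}^nw(t_i)\,G(t_i-t_{i+1})\,dt_1\cdots dt_n .$$

**Step 3: expansion of $\lambda$.** We have $\lambda(k)=\operatorname{tr}(A_k\Pi_k^u)$. The derivative of $\Pi_k^u$ is off-diagonal with respect to the stable and unstable subspaces of $A_k$. It follows that
$$\lambda'(k)=c\,\Pi^u_k\,e=-G_k(0-).\tag{4.7}$$
The function $\Gamma_ke$ is the bounded solution of $\dot\xi=A\xi+k\,ec\,\xi$ with jump $e$ at $0$. Hence $G_k=G+k\,G*G_k$, and so
$$G_k=\sum_{n\ge1}k^{n-1}G^{*n}.$$
The convolution powers $G^{*n}$ are bounded by $\|G\|_\infty$, and they are continuous for $n\ge2$. Integration of (4.7) gives
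$$\lambda(k)=\lambda(0)-G(0-)\,k-\sum_{n\ge2}\frac{G^{*n}(0)}n\,k^n,\qquad0\le k\le\kappa.\tag{4.8}$$

**Step 4: comparison.** The inequality of arithmetic and geometric means gives $\prod_iw(t_i)\le\frac1n\sum_iw(t_i)^n$. Since $G\ge0$, we may insert this into $T_n$. In the $i$-th summand we may then extend the integration over all $t_j$, $j\ne i$, to $\mathbb R$. This yields
$$T_n\le G^{*n}(0)\int_0^\tau w(t)^n\,dt.$$
The assertion follows by comparing (4.6) and (4.8) term by term. ∎

The second lemma compares the actual control with the one that would hold the current output at rest.

**Lemma 4.3.** *Assume (L1) and (4.3), and let $Q$ be bounded. Then (3.2) holds.*

*Proof.* Given $a$, choose $\eta$ with $\chi(\eta)=a$. Then $\xi(t)=\varphi(t,x,\omega)-x_\eta$ solves
$$\dot\xi=A\xi+e\big(N(y)-N(\eta)\big)+b(\omega-a).$$
Apply $c$ to (4.4) and take norms in $L^1(0,\tau)$. The two boundary terms decay exponentially away from the endpoints, and $\xi(0)$ and $\xi(\tau)$ are bounded. Since $\|G\|_1=\|H\|_1=1$, we obtain
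$$\|y-\eta\|_1\le\|N(y)-N(\eta)\|_1+\|\omega-a\|_1+C_a .$$
Both $N$ and $\chi$ are nondecreasing, and their sum is the identity. Hence
$$|y-\eta|=|N(y)-N(\eta)|+|\chi(y)-a|.$$
Subtracting $\|N(y)-N(\eta)\|_1$ gives (3.2). ∎

*Proof of Theorem 4.1.* (i) Let $Q$ be any bounded set and put $\ell(y)=\lambda(N'(y))$. For fixed $\tau$ and $\omega$ define
$$\Psi(x)=\Pi^sx+\Pi^u\varphi(\tau,x,\omega).$$

Consider two trajectories with the same control and outputs $y,\tilde y$. Their difference solves $\dot\xi=A_{w(t)}\xi$ with
$$w(t)=\int_0^1N'\big(sy(t)+(1-s)\tilde y(t)\big)\,ds\in[0,\kappa].$$
By Lemma 4.2 the corresponding matrix $\Pi^s+\Pi^uX(\tau)$ is invertible. Hence $\Psi$ is injective.

The same lemma, with $w=N'(y)$, shows that $\det D\Psi(x)\ge\exp\int_0^\tau\ell(y)\,dt$. By the change of variables formula, (3.1) holds with $C=\operatorname{vol}(\Pi^s\bar Q+\Pi^u\bar Q)$. Together with Lemma 4.3, this shows that the lower bound of Proposition 3.3 applies to $\ell$.

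All $A_k$ have the same number of unstable eigenvalues, so $h(\nu)=\int\ell\,d\nu$. For a regular pair the right-hand side of (2.3) is therefore $\min_{\bar I}(\ell+\hat f\circ\chi)$. Propositions 3.2 and 3.3 now prove (i).

(ii) Fix $x_*=x(u_*)$ with $u_*\in\operatorname{int}U$. The set of points which can be steered to $x_*$ is open and contains $D$. Every point of $D$ is a limit of points reachable from $x_*$. Thus $D$ lies in the closure of the union of the periodic trajectories through $x_*$.

A periodic trajectory satisfies $x=\Gamma*(eN(y)+b\omega)$. Consequently
$$\|y\|_\infty\le\kappa\|y\|_\infty+|N(0)|+\max_{u\in U}|u|.$$
This bounds $y$, and then $x$, uniformly. So $D$ is bounded.

Since $\chi$ is strictly increasing, the facts in Section 2.1 show that $(K,D)$ is regular with $I=\chi^{-1}(\operatorname{int}U)$. By (i), $P_{inv}(f,K,D)$ equals the right-hand side of (4.2). For bounded $Q\supset D$ we have $P_{inv}(f,K,Q)\le P_{inv}(f,K,D)$, while the lower bound proved in (i) is unchanged. Taking for $Q$ the $\varepsilon$-neighborhoods of $\bar D$ gives the assertion on the outer pressure. ∎

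**Remark 4.4.** Hyperbolicity and the sign conditions can be verified at a single slope. Suppose that $A$ is hyperbolic, $G\ge0$, $H\ge0$ and $0\le k\int G<1$. Then $1-kc(is-A)^{-1}e\ne0$ for real $s$, so $A_k$ is hyperbolic. Moreover,
$$G_k=\sum_{n\ge1} k^{n-1}G^{*n}\ge0,\qquad H_k=H+k\,G_k*H\ge0.$$

**Example 4.5.** Theorem 4.1 applies in every dimension.

(a) Consider $p(\frac d{dt})y=N(y)+\omega$, where the nonconstant polynomial $p$ has only real roots and $p(0)=1$. Then $G=H$ is a convolution of one-sided exponential probability densities. So the theorem applies whenever $0\le N'\le\kappa<1$. It still applies if $\omega$ acts through a stable first order lag, which convolves $H$ with one more such density.

(b) Consider a mechanical system with $n$ degrees of freedom and a nonlinear spring at the actuator,
$$\ddot q+2\delta\dot q=Mq-v\big(N(v^\top q)+\omega\big),\qquad\delta\ge0 .$$
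Let $M$ be symmetric and positive definite with eigenvalues $m_i$. Let $v$ be a cyclic vector of $M$, with coordinates $v_i$ in an orthonormal eigenbasis. Then
$$G(t)=H(t)=\sum_i\frac{v_i^2}{2\mu_i}\exp(-\delta t-\mu_i|t|),\qquad\mu_i=\sqrt{\delta^2+m_i}.$$
The theorem applies whenever $0\le N'\le\kappa<(v^\top M^{-1}v)^{-1}$.

## 5. Necessity of the sign condition

If $H_k$ changes sign, a periodic control can drive the output to values which no steady state attains. We show that this destroys the formula for a suitable nonlinearity.

**Theorem 5.1.** *Let $k_0<k_1$, assume (L1), and suppose that $\lambda$ is not constant on $[k_0,k_1]$. If $H_k$ takes both signs for some $k\in[k_0,k_1]$, then there is a smooth $N$ with $k_0\le N'\le k_1$ such that, for $U=[-1,1]$ and every compact $K\subset D$,*
$$h_{inv}(K,D)<\min_{u\in U}\Lambda(u).$$

*Proof.* **Step 1: the nonlinearity.** The set of $k$ for which $H_k$ takes both signs is relatively open, and $\lambda$ is real analytic. So we may choose such a $k$ in $(k_0,k_1)$ with $\lambda'(k)\ne0$. After absorbing it into $A$, we assume $k=0$ and drop the index.

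Choose $a$ with $|\int H|<a<\|H\|_1$. Let $n$ be a smooth function with $n=0$ on $(-\infty,a]$ and $0<n'\le1$ on $(a,\infty)$. Put $N=\varepsilon n$, where $|\varepsilon|$ is small.

For $u\in U$ the point $-A^{-1}bu$ has output $u\int H<a$. It is therefore the steady state $x(u)$ of the nonlinear system. Hence $\Lambda(u)=\lambda(0)$ for all $u\in U$.

**Step 2: a periodic trajectory in $D$.** Let $\omega$ be $T$-periodic with $\omega(t)=\theta\operatorname{sgn}H(-t)$ on $[-T/2,T/2)$. We fix $\theta<1$ so close to $1$, and $T$ so large, that $y_0=H*\omega$ satisfies $y_0(0)>a$.

For $s\in[0,1]$, the $T$-periodic trajectories with control $s\omega$ correspond to the $T$-periodic fixed points of
$$y\mapsto\varepsilon\,G*n(y)+s\,y_0.$$
If $|\varepsilon|\,\|G\|_1<1$, this map is a contraction. So there is exactly one such trajectory $x_{\varepsilon,s}$. It depends continuously on $(\varepsilon,s)$, and $x_{\varepsilon,0}=0$.

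For small $|\varepsilon|$ the linearization along $x_{\varepsilon,s}$ is uniformly close to $(A,b)$, and hence controllable on $[0,T]$. Since $|s\omega|\le\theta<1$, the implicit function theorem shows that all points $x_{\varepsilon,s}(0)$ are locally controllable. For fixed $\varepsilon$ they form a connected set containing $0$. Thus $x_{\varepsilon,1}$ lies in $\operatorname{int}D$ and can be joined to $0$ in both directions.

Let $X_\varepsilon$ be the monodromy matrix of $x_{\varepsilon,1}$. For a matrix $X$, let $\mathcal L(X)$ be the sum of $\log|\mu|$ over its eigenvalues $\mu$ with $|\mu|>1$. Apply Lemma 3.1 to the trajectory which goes from $0$ to $x_{\varepsilon,1}(0)$, runs through $m$ periods, and returns to $0$. Since $\frac1m\log\Delta(X_\varepsilon^m)\to\mathcal L(X_\varepsilon)$, we get
$$h_{inv}(K,D)\le\frac1T\mathcal L(X_\varepsilon).$$

**Step 3: its Floquet exponents.** By variation of constants,
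$$X_\varepsilon=\exp(TA)+\varepsilon\int_0^Tn'(y_0(t))\exp((T-t)A)\,ec\,\exp(tA)\,dt+o(\varepsilon).$$
The function $\mathcal L$ is smooth near $\exp(TA)$, and its derivative there is $Z\mapsto\operatorname{tr}(\Pi^u\exp(-TA)Z)$. Formula (4.7) needs only hyperbolicity, and it gives
$$\frac1T\mathcal L(X_\varepsilon)=\lambda(0)+\varepsilon\,\lambda'(0)\,\frac1T\int_0^Tn'(y_0(t))\,dt+o(\varepsilon).$$
The integral is positive because $y_0(0)>a$. It remains to choose a small $\varepsilon$ with $\varepsilon\lambda'(0)<0$. ∎

**Corollary 5.2.** *Let $e=b$ and $k_0<k_1$. Assume (L1), and suppose that $\lambda$ is not constant on $[k_0,k_1]$. With $K$ ranging over the compact subsets of $D$ of positive measure, the following are equivalent:*

(i) *no $G_k$, $k\in[k_0,k_1]$, takes both signs;*

(ii) *formula (1.1) holds for all $N$ with slopes in $[k_0,k_1]$, all $U$ and all $f$;*

(iii) *formula (1.1) holds for all such $N$ when $U=[-1,1]$ and $f=0$.*

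*Proof.* Here $G_k=H_k$. So (i) implies (ii) by Theorem 4.1, and (iii) implies (i) by Theorem 5.1. Clearly (ii) implies (iii). ∎

## 6. Invariance pressure for second order systems

Now consider
$$\ddot y+2\delta\dot y=\chi(y)-\omega,\qquad\delta\ge0,\quad\chi\in C^1(\mathbb R),\tag{6.1}$$
with state $x=(y,\dot y)$. Then (2.2) holds with $x_y=(y,0)$. The eigenvalues at $x_y$ are real if and only if $\chi'(y)\ge-\delta^2$. In that case the larger one is
$$\ell(y)=-\delta+\sqrt{\delta^2+\chi'(y)} .$$
We do not assume that $\chi$ is monotone. Thus a single control set may contain saddles, stable nodes and nonhyperbolic steady states.

**Theorem 6.1.** *Consider (6.1) and a bounded set $Q$ such that $\chi'\ge-\delta^2$ on $J=J(Q)$.*

(i) *If $(K,Q)$ is regular with interval $I$, then the steady state formula holds. Explicitly, for all $f\in C(U,\mathbb R)$,*
$$P_{inv}(f,K,Q)=\max_{0\le s\le1}\ \min_{y\in\bar I}\big\{s\,\ell(y)+\hat f(\chi(y))\big\}.\tag{6.2}$$
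*The minimum in (2.3) is attained at a measure with at most two atoms.*

(ii) *If $Q$ is a control set with nonvoid interior, then $(K,Q)$ is regular with $I=\operatorname{int}J$ for every compact $K\subset Q$ of positive measure.*

The proof of Lemma 4.3 used the monotonicity of $\chi$. The following lemma takes its place.

**Lemma 6.2.** *Let $y$ solve (6.1) on $[0,\tau]$, with values in a compact interval on which $\chi'\ge-\delta^2$. Then for every $a\in\mathbb R$*
$$\int_0^\tau|\chi(y)-a|\,dt\le\int_0^\tau|\omega-a|\,dt+|\dot y(0)|+|\dot y(\tau)|+2\delta|y(\tau)-y(0)| .$$

*Proof.* **Step 1: reductions.** Extend $\chi$ affinely outside the interval, so that $\chi'\ge-\delta^2$ on $\mathbb R$. We regard (6.1) as the definition of $\omega$ and make no use of $U$.

Both sides of the inequality are continuous in $a$ and in $y\in W^{2,1}(0,\tau)$. So we may assume that $y$ is a nonconstant polynomial and, by Sard's theorem, that $a$ is a regular value of $\chi$. Subtracting $a$ from $\chi$ and $\omega$, we may take $a=0$. Then the zeros of $\chi$ are simple, and $\chi(y(t))$ vanishes at only finitely many times.

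**Step 2: a storage function.** Where $\chi(y)\ne0$, put $\sigma(y)=\operatorname{sgn}\chi(y)$. Let $r(y)$ be the distance from $y$ to the next zero of $\chi$ in the direction $\sigma(y)$. From $\chi'\ge-\delta^2$ we get
$$|\chi(y)|\le\delta^2r(y).\tag{6.3}$$
Along the trajectory define
$$w=\sigma\dot y-\delta r(y),\qquad V=\sigma\dot y-2\max\{w,0\},\qquad W=V+2\delta\int_0^y\sigma .$$
If there is no zero in the direction $\sigma(y)$, we put $w=-\infty$. Since $0\le\max\{w,0\}\le\max\{\sigma\dot y,0\}$, we always have $|V|\le|\dot y|$.

On a time interval where $\chi(y)\ne0$, equation (6.1) gives
$$\frac d{dt}\Big(\sigma\dot y+2\delta\int_0^y\sigma\Big)=|\chi(y)|-\sigma\omega .$$
Where $w>0$, we use $\frac d{dt}r(y)=-\sigma\dot y$ and (6.3) to find
$$\dot w=|\chi(y)|-\delta^2r(y)-\delta w-\sigma\omega\le-\sigma\omega .$$
Consequently, almost everywhere,
$$\dot W\ge|\chi(y)|-\sigma\omega+2\sigma\omega\,\mathbf 1_{\{w>0\}}\ge|\chi(y)|-|\omega|.\tag{6.4}$$

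**Step 3: $W$ has no downward jumps.** Consider a time at which $\chi(y)=0$. There are three cases.

* If $\dot y=0$, both one-sided limits of $V$ are $0$.
* If $\chi'(y)<0$, then $r\to0$ on both sides, and both limits of $V$ equal $-|\dot y|$.
* If $\chi'(y)>0$ and $\dot y\ne0$, then $\sigma\dot y<0$ just before this time. So the left limit of $V$ is $-|\dot y|$, which is its smallest possible value.

Integration of (6.4) therefore gives
$$\int_0^\tau\big(|\chi(y)|-|\omega|\big)\,dt\le W(\tau-)-W(0+).$$
The assertion follows from $|V|\le|\dot y|$ and $|\sigma|\le1$. ∎

*Proof of Theorem 6.1.* (i) Use the coordinates $y$ and $p=\dot y+\delta y$, which preserve area. For fixed $\tau$ and $\omega$ put
$$\Psi(y(0),p(0))=\big(p(0)-y(0),\ p(\tau)+y(\tau)\big).$$

Let $\xi$ solve the variational equation along a trajectory from $K_{\tau,\omega}$. Then $\zeta=\exp(\delta t)\xi$ satisfies $\ddot\zeta=q\zeta$ with $q=\delta^2+\chi'(y)\ge0$. The corresponding variation of $p$ is $\exp(-\delta t)\dot\zeta$. If $\zeta(0)=\dot\zeta(0)=1$, then $\zeta$ and $\dot\zeta$ remain positive, and
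$$\frac d{dt}\log(\zeta\dot\zeta)=\frac{\dot\zeta}\zeta+q\,\frac\zeta{\dot\zeta}\ge2\sqrt q .$$
Since $\zeta+\dot\zeta\ge2(\zeta\dot\zeta)^{1/2}$, it follows that
$$|\det D\Psi|=\exp(-\delta\tau)\big(\zeta(\tau)+\dot\zeta(\tau)\big)\ge2\exp\int_0^\tau\ell(y)\,dt .$$

The difference of two trajectories from $K_{\tau,\omega}$ leads to the same equation, with a secant slope in place of $\chi'$, so again $q\ge0$. If two distinct initial points have the same first component of $\Psi$, then $\zeta(0)=\dot\zeta(0)\ne0$, and hence $\zeta(\tau)+\dot\zeta(\tau)\ne0$. Thus $\Psi$ is injective on $K_{\tau,\omega}$. Its image lies in a fixed bounded set, so (3.1) holds for $\ell$.

For $s\in[0,1]$ and real $z$ we have $\exp(sz)\le1+\exp z$. Hence (3.1) also holds for $s\ell$. Lemma 6.2 gives (3.2). By Proposition 3.3, $\liminf\frac1\tau\log a_\tau$ is at least the right-hand side of (6.2).

Since $\Lambda_2=-2\delta\le0$, we have $h(\nu)=\max_{0\le s\le1}s\int\ell\,d\nu$. By the minimax theorem, the right-hand sides of (6.2) and (2.3) coincide. Proposition 3.2 gives the opposite inequality.

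Finally, the quantity minimized in (2.3) depends only on the point $(\int\ell\,d\nu,\int\hat f\circ\chi\,d\nu)$. This point lies in the convex hull of a compact connected subset of the plane. By Fenchel's refinement of Carathéodory's theorem, two atoms suffice.

(ii) The linearization of (6.1) along any trajectory is controllable, so the system is locally accessible. Let $\eta\in\operatorname{int}J$. By Section 2.1 there is a periodic trajectory in $\operatorname{int}Q$ whose output takes values on both sides of $\eta$.

Suppose that $\chi(\eta)\le u_-$, and put $w=\dot y+\delta(y-\eta)$. As long as $y\le\eta$,
$$\dot w=\chi(y)-\omega-\delta\dot y\le\chi(y)-\chi(\eta)-\delta\dot y\le-\delta w .$$
At a minimum of $y$ we have $w<0$. Hence $w$ is still negative when $y$ next reaches $\eta$. But at that time $w=\dot y\ge0$, a contradiction. The case $\chi(\eta)\ge u_+$ is symmetric.

Thus $\chi(\operatorname{int}J)\subset\operatorname{int}U$. The points $x_\eta$, $\eta\in\operatorname{int}J$, are therefore locally controllable and lie in the interior of one control set. At a minimum of $y$, the periodic trajectory passes through a point $(\eta',0)\in\operatorname{int}Q$, and $\eta'\in\operatorname{int}J$. So this control set is $Q$, and all conditions of Definition 2.1 follow. ∎

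The steady state formula determines how much information can be saved by spending control effort. Let $r_\tau(z)$ be the least cardinality of a $(\tau,K,Q)$-spanning set all of whose elements satisfy $(S_\tau f)(\omega)\le z\tau$.

**Corollary 6.3.** *Let $(K,Q)$ be a regular pair with interval $I$, under the assumptions of Theorem 4.1 or Theorem 6.1, and let $f\in C(U,\mathbb R)$. For every $z>z_0:=\min_{\bar I}\hat f\circ\chi$,*
$$\lim_{\tau\to\infty}\frac1\tau\log r_\tau(z)=R(z):=\min\Big\{h(\nu);\ \int\hat f\circ\chi\,d\nu\le z\Big\}.$$
*Moreover, $P_{inv}(\beta f,K,Q)=\min_{z\ge z_0}\{R(z)+\beta z\}$ for all $\beta\ge0$.*

*Proof.* The last identity restates (2.3). The function $R$ is finite, convex and nonincreasing on $[z_0,\infty)$. At $z>z_0$ it is therefore continuous and has a supporting line of some slope $-\beta\le0$. For this $\beta$ we have $P_{inv}(\beta f,K,Q)=R(z)+\beta z$.

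Since $a_\tau(\beta f,K,Q)\le r_\tau(z)\exp(\beta z\tau)$ and the limit in (2.3) exists, the lower limit of $\frac1\tau\log r_\tau(z)$ is at least $R(z)$. By Proposition 3.2 the upper limit is at most $R(z')$ for every $z'\in[z_0,z)$. Now let $z'\to z$. ∎

**Example 6.4.** Two atoms may be needed. Let $\delta=1$, $U=[-6,6]$ and $\chi(y)=y^3-y$ on $[-2,2]$, extended affinely. Let $Q=(-2,2)\times(-1,1)$, and let $K$ be a small closed ball about the origin. This pair is regular with $I=(-2,2)$, and $\ell(y)=\sqrt3\,|y|-1$.

Take $f(u)=-\beta u$ with $0<\beta<1/\sqrt3$. For $s=\sqrt3\,\beta$ and $|y|\le2$,
$$s\,\ell(y)+f(\chi(y))=\beta\big(3|y|+y-y^3\big)-\sqrt3\,\beta\ge-\sqrt3\,\beta,$$
with equality only at $y=0$ and $y=2$. The measure with weight $1/(2\sqrt3)$ at $y=2$ and the remaining weight at $y=0$ has $h(\nu)=0$ and attains this bound. Hence
$$P_{inv}(f,K,Q)=-\sqrt3\,\beta .$$
The point masses at $0$ and $2$ give the larger values $0$ and $2\sqrt3-1-6\beta$, so no single steady state is optimal. The contraction at the node compensates for the expansion at the saddle.

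We conclude with the pendulum of [4], now without linearization.

**Example 6.5.** Let $y$ be the angle from the upright position of a frictionless pendulum with unit mass and length. With a torque $\omega$ the equation is
$$\ddot y=g\sin y-\omega,\qquad U=[-\rho,\rho],\qquad0<\rho\le g .$$
The task is to keep the pendulum above the horizontal. So let $Q=(-\frac\pi2,\frac\pi2)\times(-v_0,v_0)$ with any $v_0>0$, and let $K$ be a small closed ball about the origin. This pair is regular with $I=\{|y|<\arcsin(\rho/g)\}$.

Here $\ell(y)=\sqrt{g\cos y}\ge0$. For every continuous potential, Theorem 6.1 gives
$$P_{inv}(f,K,Q)=\min_{|u|\le\rho}\big\{(g^2-u^2)^{1/4}+\hat f(u)\big\}.$$
In particular, $h_{inv}(K,Q)=(g^2-\rho^2)^{1/4}$.

Now take the impulse potential $f(u)=\beta|u|$ with $\beta\ge0$. The function to be minimized is even, and it is concave on $[0,\rho]$. Therefore
$$P_{inv}(\beta|\cdot|,K,Q)=\min\big\{\sqrt g,\ (g^2-\rho^2)^{1/4}+\beta\rho\big\}.$$
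The linearized pendulum has pressure $\sqrt g$ for every $\beta\ge0$ by [4]. This value is correct for the nonlinear pendulum precisely when
$$\beta\ge\beta_c:=\frac{\sqrt g-(g^2-\rho^2)^{1/4}}\rho .$$
At $\beta_c$ the pressure has a corner, where the optimal steady state jumps from the largest sustainable tilt to the upright position. By Corollary 6.3, the least data rate for balancing with mean absolute torque at most $z\in(0,\rho]$ is
$$R(z)=\sqrt g-\beta_c\,z .$$

## References

[1] E. U. Atay, V. Chandrasekaran and V. Kostina, *Rate-cost tradeoffs in nonlinear control*, arXiv:2604.20369 (2026).

[2] W. Ballmann and M. P. Wojtkowski, *An estimate for the measure theoretic entropy of geodesic flows*, Ergodic Theory Dynam. Systems 9 (1989).

[3] P. Bénilan and M. G. Crandall, *Completely accretive operators*, in Semigroup Theory and Evolution Equations, Dekker, 1991.

[4] F. Colonius, J. A. N. Cossich and A. J. Santana, *Invariance pressure of control sets*, SIAM J. Control Optim. 56 (2018); arXiv:1805.11858.

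[5] F. Colonius, A. J. Santana and J. A. N. Cossich, *Invariance pressure for control systems*, J. Dynam. Differential Equations 31 (2019); arXiv:1706.03025.

[6] F. Colonius, J. A. N. Cossich and A. J. Santana, *Bounds for invariance pressure*, J. Differential Equations 268 (2020); arXiv:1904.04768.

[7] F. Colonius and C. Kawan, *Invariance entropy for control systems*, SIAM J. Control Optim. 48 (2009).

[8] F. Colonius and W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.

[9] A. Da Silva and C. Kawan, *Invariance entropy of hyperbolic control sets*, Discrete Contin. Dyn. Syst. 36 (2016); arXiv:1408.2416.

[10] F. Gesztesy, Y. Latushkin and K. A. Makarov, *Evans functions, Jost functions, and Fredholm determinants*, Arch. Ration. Mech. Anal. 186 (2007).

[11] C. Kawan, *Invariance Entropy for Deterministic Control Systems*, Lecture Notes in Math. 2089, Springer, 2013.

[12] C. Kawan and A. Da Silva, *Invariance entropy for a class of partially hyperbolic sets*, Math. Control Signals Systems 30 (2018); arXiv:1711.01181.

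[13] V. Kostina and B. Hassibi, *Rate-cost tradeoffs in control*, IEEE Trans. Automat. Control 64 (2019).

[14] G. N. Nair, R. J. Evans, I. M. Y. Mareels and W. Moran, *Topological feedback entropy and nonlinear stabilization*, IEEE Trans. Automat. Control 49 (2004).

[15] R. Osserman and P. Sarnak, *A new curvature invariant and entropy of geodesic flows*, Invent. Math. 77 (1984).

[16] K. Symanzik, *Proof and refinements of an inequality of Feynman*, J. Math. Phys. 6 (1965).
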